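# Secrecy Capacity of Wiretap Channels with a Codebook-Unaware Relay of Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Amplify and Forward (AF) is often recommended for untrusted relays because it needs no codebook. However, a relay that stores everything it hears can decode once the codebook is disclosed. We determine how much secrecy survives when its storage is limited. The relay forwards honestly, symbol by symbol, and keeps an arbitrary record of σ nats per symbol, made without the codebook. It then obtains the codebook, whose description may be arbitrarily long, and the observation of an external eavesdropper. We prove a single-letter max–min formula for the secrecy capacity of every finite-alphabet memoryless channel in this model, with no ordering of the receivers. On an explicit channel, the capacity exceeds the natural answer given by the information bottleneck. For the Gaussian two-hop AF channel we obtain the capacity and the optimal gain in closed form. If the record is made in one pass, and σ is below the source–destination mutual information at that gain, a fixed public code achieves the same rate with no shared randomness.

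## I. Introduction

Wyner [1] showed that channel noise can protect a message from an adversary of unlimited computing power. Csiszár and Körner [2] solved his problem for all discrete memoryless channels. If the destination observes $B$ and the eavesdropper observes $Z$, the secrecy capacity is

$$C_s=\max_{V-X-(B,Z)} I(V;B)-I(V;Z).\tag{1}$$

The Gaussian case is treated in [3].

Mirzaee and Akhlaghi [4] found the secrecy capacity of a two-hop Gaussian channel with an AF relay. They chose AF over Decode and Forward (DF) because the relay is untrusted and does not know the codebook. Their secrecy constraint, however, concerns only the external eavesdropper. Applied to the relay, (1) gives zero, since the destination hears a degraded copy of the relay's signal. The usual remedies add a direct link [5] or a jamming signal [6]. In the unmodified network, ignorance of the codebook gives lasting protection only if the relay cannot keep all that it hears.

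Codebook-unaware relays were formalized through random codebooks in [7], [8]. Storage-limited adversaries go back to Maurer [9]; see also [10], [11]. In that literature each stored bit is normally charged as a leaked bit. The closest earlier work is that of Watanabe and Oohama [12], applied to side channels in [13]. There the legitimate parties share a given i.i.d. sequence exactly, and the adversary stores a compressed noisy copy. The loss in key rate is then the information bottleneck function [14]. Keyless secrecy against restricted adversaries, with quantum codewords permitted, is studied in [15].

A channel poses a different problem. The source may use any input law on blocks, including decoys meant to fill the relay's memory, and the relay may tailor its record to that law. To our knowledge, no counterpart of (1) was available. This paper proves the following.

- **Theorem 1** gives the secrecy capacity of every finite-alphabet memoryless channel, for every memory size, when the codebook is hidden during recording and disclosed afterwards.
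- **Proposition 1** shows that subtracting the bottleneck function is not optimal in general, even with channel prefixing and hidden time sharing.
- **Theorem 2** solves the AF channel of [4] in this model. For one-pass recorders whose memory is below the code rate, the codebook can be public.

The main step is the converse of Theorem 1. For each price of memory, a minimax argument produces one quantizer that works against all codes. We then vary the price until this quantizer just fills the memory.

Three supporting ideas are borrowed: strong converses from norm inequalities restricted to a typical set [16], concentration of information densities for arbitrary codes [17], and a union bound over adversaries using doubly exponential concentration [18].

Section II describes the model and Section III proves the results, with technical steps in the appendices. Section IV gives numerical values and Section V concludes.

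Logarithms are natural unless bits are specified, and $\{x\}^+=\max\{x,0\}$. Rates are per source symbol, so the half-duplex factor $1/2$ of [4] is omitted. TV denotes total variation distance and $h_2$ binary entropy. "With high probability" (w.h.p.) means with probability at least $1-e^{-cn}$ for large $n$, where $c>0$ does not depend on the recorder. We use the following consequence of maximal coupling: if $(M,O)$ and $(M',O')$ are at TV distance $t$ and $M,M'\in\mathcal M$, then

$$|H(M|O)-H(M'|O')|\le t\log|\mathcal M|+h_2(t).\tag{2}$$

## II. System Model

### A. Memoryless Relaying

The source sends $X$. The relay, the destination and the eavesdropper observe $Y$, $B$ and $Z$, respectively. The relay forwards by a fixed symbol-by-symbol rule, so the network is a memoryless channel $W(y,b,z|x)$. We assume no further structure. In particular, direct links are allowed.

The message $M$ is uniform on $\mathcal M$. The source and the destination share a random codebook $F$, which is any random variable independent of $M$. The source generates $X^n$ from $(M,F)$, possibly at random. The destination decodes from $(B^n,F)$ with error probability $P_e$.

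A *recorder* is a map $\varphi$ on $\mathcal Y^n$ with at most $e^{n\sigma}$ values, and $J=\varphi(Y^n)$ is its record. It may depend on the design of the code, but not on the realization of $F$. The leakage is

$$\Lambda=\sup_\varphi I(M;J,Z^n,F).$$

By conditioning, this also bounds the leakage to a randomized recorder whose randomness is revealed.

A rate $R$ is achievable if there are codes with $\liminf\frac1n\log|\mathcal M|\ge R$, $P_e\to0$ and $\Lambda\to0$. The supremum of achievable rates is $C(\sigma)$.

### B. Amplify and Forward

After removing phases, the channel of [4] is

$$Y=\sqrt\gamma X+\zeta_r,\qquad B=\sqrt{\alpha p/\mu}\,Y+\zeta_d,\qquad Z=\sqrt{\beta p/\mu}\,Y+\zeta_e .$$

Here $\alpha,\beta,\gamma>0$, $\mu=1+\gamma$, and the noises are independent $\mathcal{CN}(0,1)$. Inputs satisfy $\|X^n\|^2\le n$. The relay power $p\in[0,P_r]$ is a design constant. We write $C_{AF}(\sigma)$ for the capacity, optimized over $p$.

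A recorder is *one-pass* if $J=J_n$, where $J_0$ is constant, $J_i=\varphi_i(J_{i-1},Y_i)$, and each $J_i$ takes at most $e^{n\sigma}$ values. The maps $\varphi_i$ are otherwise arbitrary. Let $C_{pub}(\sigma)$ be the AF capacity against one-pass recorders when $F$ is constant. In that case the recorder knows the entire code in advance.

## III. Secrecy Capacity of the Channel

### A. General Memoryless Channels

Let $P$ range over laws of finite-valued $(Q,T,V,X)$ in which $Q$ is a function of $T$ and $T$ is a function of $V$. Let $\Gamma(u|y)$ range over finite-output test channels. Under the joint law $P\,W\,\Gamma$, define

$$\begin{aligned}G_\lambda(P,\Gamma)={}&\lambda\big[I(T;B|Q)-I(T;Z|Q)\big]\\&+I(V;B|T)-I(V;U,Z|T)+\lambda I(Y;U|T,Z),\end{aligned}$$

and let $g(\lambda)=\sup_P\min_\Gamma G_\lambda(P,\Gamma)$.

The minimum is attained with at most $|\mathcal Y|+1$ outputs (Appendix I). Both $G_\lambda$ and $g$ are Lipschitz in $\lambda$ with constant $\log(|\mathcal X||\mathcal Y|)$.

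**Theorem 1.** For every channel $W$ with finite alphabets and every $\sigma\ge0$,

$$C(\sigma)=\max_{0\le\lambda\le1}\ \big[g(\lambda)-\lambda\sigma\big].\tag{3}$$

Here $\lambda$ is the price of memory and $\Gamma$ is the relay's quantizer. The variable $Q$ is a time-sharing pattern hidden in the codebook, and $T,V$ are two superposed code layers.

The theorem shows that $C(\sigma)$ is convex. The values $g(1)$ and $g(0)$ equal (1) for eavesdroppers observing $Z$ and $(Y,Z)$, respectively. If $Y=X$ and $Z$ is constant, taking $\Gamma$ to be the destination's channel shows that (3) is the bounded-storage rate $\{\max I(X;B)-\sigma\}^+$.

*Proof.* We first show that (3) is achievable, and then that no larger rate is.

#### 1) Achievability of (3)

Fix $\lambda$ and $P$ such that $\Delta=\min_\Gamma G_\lambda(P,\Gamma)-\lambda\sigma$ is positive. Put

$$\psi=\max_\Gamma\big[I(V;U|T,Z)-\lambda I(Y;U|T,Z)\big],$$

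so that

$$\Delta=\lambda[I(T;B|Q)-I(T;Z|Q)]+I(V;B|T)-I(V;Z|T)-\psi-\lambda\sigma .$$

Below, $P(\cdot|\cdot)$ refers to the i.i.d. extension of $PW$, with $J=\varphi(Y^n)$.

**Claim 1.** For every $\delta>0$ and every recorder, w.h.p.

$$P(J|V^n,Z^n)\le e^{n(\psi+\delta)}P(J|T^n,Z^n)^{1-\lambda}.$$

*Proof.* See Appendix I.

We also use the leftover hash lemma [19] in the following form.

**Lemma 1.** Let $(L,O)$ be finite-valued and let $\nu$ be a sub-probability on the values of $O$. Let $\mathsf h$ be an independent 2-universal hash into $\mathcal M$. For any $a>0$, the expected TV distance between $P_{\mathsf h(L),O}$ and $\mathrm{Unif}(\mathcal M)\times P_O$ is at most

$$\Pr\{P_{LO}(L,O)>a\,\nu(O)\}+\tfrac12\sqrt{a|\mathcal M|}.$$

*The code.* Fix a small $\delta>0$. Let $N_1$, $N_2$ and $|\mathcal M|$ be the largest powers of two not exceeding, respectively,

$$e^{n\{I(T;B|Q)-\delta\}^+},\qquad e^{n\{I(V;B|T)-\delta\}^+},\qquad e^{n(\Delta-6\delta)}.$$

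Draw $Q^n$ i.i.d. Given it, draw $N_1$ cloud centers $T^n(l_1)$. For each center draw $N_2$ satellites $V^n(l_1,l_2)$. View the indices as bit strings, and draw a uniform surjective linear map $\mathsf h$ from index pairs onto $\mathcal M$. This family is 2-universal. The codewords, $Q^n$ and $\mathsf h$ together form $F$.

The source picks $L=(L_1,L_2)$ uniformly in $\mathsf h^{-1}(M)$ and passes $V^n(L)$ through $P(x|v)$. Thus $L$ is uniform and independent of $F$. The destination recovers $L$ by superposition decoding [20].

*Secrecy.* Fix a recorder. Given the codewords and $Q^n$, apply Lemma 1 with $O=(J,Z^n)$ and $\nu=(\nu_0+\nu_1)/2$, where

$$\nu_0(j,z)=e^{-n\sigma}P(z|Q^n),\qquad \nu_1(j,z)=\frac1{N_1}\sum_{l_1}P(j,z|T^n(l_1)).$$

We have $\nu\ge\frac12\nu_0^\lambda\nu_1^{1-\lambda}$. Keep only the term $l_1=L_1$ in $\nu_1$, and write $T^n,V^n$ for the transmitted words. Then

$$\frac{P_{LO}(L,O)}{\nu(O)}\le\frac{2e^{n\lambda\sigma}}{N_1^\lambda N_2}\cdot\frac{P(Z^n|V^n)}{P(Z^n|T^n)}\left(\frac{P(Z^n|T^n)}{P(Z^n|Q^n)}\right)^{\lambda}\frac{P(J|V^n,Z^n)}{P(J|T^n,Z^n)^{1-\lambda}}.$$

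Averaged over the codebook, the transmitted and received sequences are i.i.d. By the Chernoff bound and Claim 1, the right side is w.h.p. at most $8e^{-n(\Delta-4\delta)}$. Lemma 1 and (2) show that the leakage is exponentially small, uniformly in the recorder. Hence $\Delta-6\delta$ is achievable.

#### 2) The Converse

We may assume that $W(z|x,y)\ge\eta$ for some $\eta>0$. Indeed, replacing $Z$ by a uniform symbol with small probability cannot increase the leakage. It changes $g$ by an arbitrarily small amount, by the continuity noted in Appendix II.

Given test channels $\Gamma_1,\dots,\Gamma_m$ and a probability vector $\pi$, let $\Gamma^\pi$ be the channel that draws $k\sim\pi$ and outputs $k$ together with the output of $\Gamma_k$.

**Claim 2.** For every $\varepsilon>0$ there are test channels $\Gamma_1,\dots,\Gamma_m$ with positive entries, where $\Gamma_1$ has a single output, such that the following holds. For every $\varepsilon'>0$ there is a finite sequence $(\lambda_j,\pi_j)_{j=0}^K$ with $\lambda_j\in[0,1]$, $\lambda_0=0$, $\pi_K$ concentrated on $\Gamma_1$, $\|\pi_j-\pi_{j-1}\|_1\le\varepsilon'$, and

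$$\sup_P G_{\lambda_j}(P,\Gamma^{\pi_j})\le g(\lambda_j)+2\varepsilon .$$

*Proof.* See Appendix II.

**Claim 3.** Let $(M,F,X^n)$ have any joint law, and let $U^n$ be obtained from $Y^n$ by $n$ independent uses of $\Gamma$. Then

$$I(M;B^n|F)-I(M;U^n,Z^n|F)+\lambda I(Y^n;U^n|Z^n,F)\le n\sup_PG_\lambda(P,\Gamma).$$

*Proof.* See Appendix III.

The recorder is built from the Poisson matching lemma, as used for Wyner–Ziv coding in [21, Lemma 2 and Theorem 3].

**Lemma 2.** On a finite set or a Euclidean space there is a random object $\Xi$ with the following property. For any densities $\omega,\omega'$ and any integer $N\ge1$, one can compute $U\sim\omega$ and $J\in\{1,\dots,N\}$ from $(\omega,N,\Xi)$, and $\hat U$ from $(\omega',J,\Xi)$, such that

$$\Pr\{\hat U\ne U\mid U\}\le\frac{\omega(U)}{N\,\omega'(U)}.$$

Consider codes achieving $R$. If $\sigma=0$, Fano's inequality and Claim 3 with $\Gamma=\Gamma_1$ and $\lambda=1$ give $R\le g(1)$. So assume $0<\varepsilon<\sigma$. Choose $\kappa>0$ such that all ratios $\Gamma_k(u|y)/\Gamma_k(u|y')$ are at most $e^\kappa$, and take $\varepsilon'=\varepsilon/\kappa$ in Claim 2. Note that $K$ does not depend on $n$.

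*Step 1: the memory a quantizer needs.* With probabilities computed under the given code, define for sequences $y,u,z$

$$\imath(y,u,z,f)=\log\frac{\Gamma^\pi(u|y)}{\Pr(u|z,f)}=-\log\sum_{y'}\Pr(y'|z,f)\prod_{i=1}^n\frac{\Gamma^\pi(u_i|y_i')}{\Gamma^\pi(u_i|y_i)} .$$

The weights $\pi$ cancel in the last expression, so $\imath$ is the same function for all $\pi$. Changing one $u_i$, one $y_i$ or one $z_i$ changes it by at most $2\kappa$, $\kappa$ or $2\log(1/\eta)$, respectively.

Let $e_j(f,x)$ be the mean of $\imath$ given $(F,X^n)=(f,x)$ when $\pi=\pi_j$. Given $(f,x)$, the triples $(Y_i,U_i,Z_i)$ are independent. This has two consequences.

- By McDiarmid's inequality, $\imath\le e_j(f,x)+n\varepsilon/2$ except with exponentially small probability, uniformly in $(f,x)$.
- Coupling $\pi_j$ with $\pi_{j-1}$ in each coordinate gives $|e_j-e_{j-1}|\le n\varepsilon$.

*Step 2: a price at which the memory is filled.* Since $e_K=0$, there is a least index $j(f,x)$ with $e_j(f,x)\le n(\sigma-\varepsilon)$. Either this index is $0$, in which case $\lambda_j=0$, or $e_j>n(\sigma-2\varepsilon)$. In both cases

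$$\lambda_j e_j(f,x)\ge n\lambda_j(\sigma-2\varepsilon).\tag{4}$$

Fix $j$ such that the event $\mathcal E=\{j(F,X^n)=j\}$ has probability at least $1/(K+1)$. A tilde will denote conditioning on $\mathcal E$. Because $\mathcal E$ is determined by $(F,X^n)$, this conditioning leaves all channels unchanged.

*Step 3: the attack.* Apply Lemma 2 with $\omega=\Gamma^{\pi_j}(\cdot|Y^n)$, $\omega'=\Pr(\cdot|Z^n,F)$ and $N=\lfloor e^{n\sigma}\rfloor$. Then $J$ depends only on $(Y^n,\Xi)$, so it is a valid randomized record. Steps 1 and 2 give $\Pr\{\hat U^n\neq U^n\mid\mathcal E\}\to0$.

Secrecy gives $H(M|J,Z^n,F,\Xi)\ge\log|\mathcal M|-\Lambda$. Splitting this entropy according to whether $\mathcal E$ occurs yields

$$\tilde H(M|J,Z^n,F,\Xi)\ge\log|\mathcal M|-(K+1)(\Lambda+\log2).$$

Fano's inequality for $U^n$ now gives

$$\tilde H(M|U^n,Z^n,F)\ge\log|\mathcal M|-o(n).$$

Given $\mathcal E$, the destination errs with probability at most $(K+1)P_e$. Hence $\tilde H(M|B^n,F)=o(n)$, and

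$$\log|\mathcal M|\le\tilde I(M;B^n|F)-\tilde I(M;U^n,Z^n|F)+o(n).\tag{5}$$

*Step 4: the bound.* The conditioned law has divergence at most $\log(K+1)$ from the original law. By the chain rule, the same bound holds for the conditional laws of $U^n$ given $(Z^n,F)$. Therefore

$$\tilde I(Y^n;U^n|Z^n,F)\ge\tilde E[\imath]-\log(K+1).$$

Apply Claim 3 to the conditioned law, and use (4), (5) and Claim 2. We obtain

$$\tfrac1n\log|\mathcal M|\le g(\lambda_j)+2\varepsilon-\lambda_j(\sigma-2\varepsilon)+o(1).$$

Thus $R$ exceeds (3) by at most $4\varepsilon$. Since $\varepsilon$ is arbitrary, Theorem 1 is proved. ∎

The converse used only $\Lambda=o(n)$, and it did not use the independence of $F$ and $M$. So (3) is also the capacity when nothing is shared in advance and the source may make one free public announcement after the record is fixed.

### B. The Need for Two Layers

Let $Z$ be constant. The result of [12] suggests that the capacity should be the destination's information minus the relay's bottleneck function. Allowing a prefix channel and hidden time sharing, this guess is

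$$C_{IB}(\sigma)=\sup_{Q,V,X}\ \inf_{\Gamma:\,I(Y;U|Q)\le\sigma}\ \big[I(V;B|Q)-I(V;U|Q)\big].$$

**Proposition 1.** There are a finite-alphabet channel and a value of $\sigma$ for which $C(\sigma)>C_{IB}(\sigma)$.

*Proof.* We work in bits. The input consists of three bits $(X_1,X_2,X_3)$. The destination sees three conditionally independent outputs:

- $B_1$ equals $X_1$ with probability $1/4$ and is erased otherwise.
- $B_2$ is a pair of bits. The bit in position $X_1$ equals $X_2$, and the other is uniform.
- $B_3$ is a bit that equals 1 with probability $0.001$ if $X_3=0$ and $0.01$ if $X_3=1$.

Let $c>0$ be the capacity of the third channel. Take $Y=(X_1,B_3)$ and $\sigma=\frac14+c$.

For every input law, $\frac12H(X_1)\le I(X;B_2)\le1$. For the lower bound, fix the law of $X_1$. By concavity, the information is smallest when $X_2$ is a function of $X_1$. The channel is then an erasure channel with erasure probability $1/2$.

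Given $(Q,V,X)$, put $H_Q=H(X_1|Q)$ and $H_V=H(X_1|V)$.

*Case $H_Q\ge2\sigma$.* Let $U$ reveal $X_1$ with probability $\tau=\sigma/H_Q\le\frac12$. Then $I(Y;U|Q)=\sigma$ and $I(V;U|Q)=\sigma-\tau H_V$. Also

$$I(V;B|Q)=I(X;B|Q)-I(X;B|V)\le1+\sigma-\tfrac12H_V.$$

The difference is at most 1.

*Case $H_Q<2\sigma$.* Let $U$ consist of $B_3$ and a copy of $B_1$ simulated from $X_1$. Then $I(Y;U|Q)\le h_2(0.01)+H_Q/4<\sigma$, since $h_2(0.01)<1/8$. The difference equals $I(V;B_2|B_1,B_3,Q)\le1$.

Hence $C_{IB}(\sigma)\le1$.

Now take independent inputs, with $X_1,X_2$ uniform and $X_3$ capacity-achieving. Let $Q$ be constant, $T=X_1$ and $V=X$. Then $I(T;B)=\frac14$ and $I(V;B|T)=1+c$.

The backward channel from $B_3$ to $X_3$ has positive entries, so it is a degraded erasure channel. Thus for some $\lambda<1$, every $\Gamma$ satisfies $I(V;U|T)\le\lambda I(Y;U|T)$. Theorem 1 gives

$$C(\sigma)\ge\lambda/4+1+c-\lambda\sigma=1+(1-\lambda)c>1.\qquad∎$$

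### C. Amplify and Forward

Put $s=e^\sigma$ and

$$R(p)=\log\Big(1+\frac{\gamma/s}{1+\beta p}\Big)-\log\Big(1+\frac{\gamma}{1+\alpha p}\Big).$$

For $\alpha>\beta s$, let $\hat p=\min\{P_r,p^*\}$, where

$$p^*=\frac{s-1+\sqrt{(\alpha-\beta)\,[\,s(\alpha-\beta)+\gamma(\alpha-\beta s)\,]/(\alpha\beta)}}{\alpha-\beta s}.$$

**Theorem 2.**

(a) The secrecy capacity with a hidden codebook is

$$C_{AF}(\sigma)=\begin{cases}0,&\alpha\le\beta s,\\ \{R(\hat p)\}^+,&\alpha>\beta s.\end{cases}$$

(b) For all $\sigma$, $C_{pub}(\sigma)\le C_{AF}(\sigma)$. Equality holds if $\alpha>\beta s$ and

$$\sigma<\log\frac{\mu(1+\alpha\hat p)}{\mu+\alpha\hat p}.\tag{6}$$

At $\sigma=0$ we have $p^*=\sqrt{\mu/(\alpha\beta)}$, and (a) is Theorem 1 of [4]. The capacity is positive exactly when $\sigma<\log\frac{1+\alpha P_r}{1+\beta P_r}$, however weak the first hop is.

*Proof.* We have $R(p)>0$ exactly when $s(1+\beta p)<1+\alpha p$, which is impossible if $\alpha\le\beta s$. Otherwise $R'(p)$ has the sign of

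$$-\alpha\beta(\alpha-\beta s)p^2+2\alpha\beta(s-1)p+\alpha(s+\gamma)-\beta\mu .$$

This concave quadratic is positive at $0$, and its positive root is $p^*$. So $\hat p$ maximizes $R$, and it suffices to treat a fixed $p$.

#### 1) Achievability

For $X\sim\mathcal{CN}(0,1)$, direct calculation gives

$$I(X;B)=\log\frac{\mu(1+\alpha p)}{\mu+\alpha p},\qquad I(X;Z)=\log\frac{\mu(1+\beta p)}{\mu+\beta p}.$$

The squared correlation of $X$ and $Y$ given $Z$ is $\rho^2=\gamma/(\mu+\beta p)$. Hence $R(p)=I(X;B)-\Theta$, where

$$\Theta=I(X;Z)-\log(1-\rho^2+\rho^2e^{-\sigma}).$$

**Claim 4.** For i.i.d. Gaussian inputs, every $\delta>0$ and every recorder, w.h.p.

$$\frac1n\log\frac{P(J|X^n,Z^n)}{P(J|Z^n)}\le-\log(1-\rho^2+\rho^2e^{-\sigma})+\delta .$$

*Proof.* See Appendix IV.

Assume $R(p)>0$. Take $|\mathcal M|=\lfloor e^{n(R(p)-4\delta)}\rfloor$. Give each message $N'=\lceil e^{n(\Theta+3\delta)}\rceil$ independent Gaussian codewords, one of which is sent at random. The total number $N=|\mathcal M|N'$ has exponent $I(X;B)-\delta$, so the destination can decode.

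To meet the power constraint, use a variance slightly below one and replace violating words by zero. This changes the rates arbitrarily little. The expected fraction of replaced words is exponentially small, and the TV distances below change by at most that fraction.

Let $t_\varphi$ be the average over messages of the TV distance between the law of $(J,Z^n)$ given the message and its law under i.i.d. inputs. The soft covering lemma [22] states that, for any $a$,

$$E\,t_\varphi\le\Pr\Big\{\log\frac{P(J,Z^n|X^n)}{P(J,Z^n)}>a\Big\}+\frac12\sqrt{e^a/N'} .$$

Take $a=n(\Theta+2\delta)$. Claim 4 and the Chernoff bound make the right side exponentially small, uniformly in $\varphi$. Letting $F$ be the codebook and using (2) proves achievability in (a).

For (b) we need one codebook that works for all one-pass recorders. Partition $\{|\Re y|,|\Im y|\le n\}$ into squares of side $n^{-4}$, and treat the exterior as one more cell. Let $\hat Y_i$ be the lower left corner of the cell containing $Y_i$, with $\hat Y_i=0$ in the exterior.

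There are $O(n^{10})$ cells. The number of one-pass recorders that read only $\hat Y^n$ is therefore at most $\exp\big(O(n^{12})e^{n\sigma}\big)$. Changing one codeword changes $t_\varphi$ by at most $1/N$, so McDiarmid's inequality gives

$$\Pr\{t_\varphi>E\,t_\varphi+n^{-2}\}\le\exp(-2Nn^{-4}).$$

By (6), $N/e^{n\sigma}$ grows exponentially when $\delta$ is small. A union bound gives a reliable codebook with $t_\varphi=O(n^{-2})$ for all these recorders at once.

Now take any one-pass recorder. Feed it $\hat Y_i+D_i$ in place of $Y_i$, where the $D_i$ are independent and uniform on $[0,n^{-4})^2$. Given $X_i$, the density of $(Y_i,Z_i)$ has a $y$-gradient of bounded $L^1$ norm. The exterior cell has probability $e^{-\Omega(n^2)}$. So the substitution changes the joint law by $O(n^{-3})$ in TV.

For each fixed $D^n$, the modified recorder reads only $\hat Y^n$. Averaging over $D^n$ shows that $(M,J,Z^n)$ is within $O(n^{-2})$ of a law under which $M$ is uniform and independent of $(J,Z^n)$. By (2), $\Lambda=O(1/n)$.

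#### 2) The Converse

One attack serves for both (a) and (b). Put $b=\beta p/\mu$.

**Claim 5.** Let $u>0$ satisfy $\log\frac{1+\mu(b+u)}{1+\mu b}<\sigma$, and let $U=\sqrt uY+\zeta$ with independent $\zeta\sim\mathcal{CN}(0,1)$. There are a randomized one-pass recorder and a function $\hat U^n$ of its record, its randomness and $Z^n$, such that for any code the laws of $(M,F,Z^n,\hat U^n)$ and $(M,F,Z^n,U^n)$ are $o(1)$ apart in TV.

*Proof.* See Appendix V.

Secrecy, Fano's inequality and (2) then give

$$\log|\mathcal M|\le I(M;B^n|F)-I(M;U^n,Z^n|F)+o(n).$$

The pair $(U,Z)$ is equivalent to a scalar Gaussian observation of $X$ with capacity $\log\frac{1+\mu(b+u)}{1+b+u}$. The Gaussian wiretap converse [3], applied for each value of $F$, bounds the difference above by

$$n\Big\{\log\frac{\mu(1+\alpha p)}{\mu+\alpha p}-\log\frac{1+\mu(b+u)}{1+b+u}\Big\}^+.$$

As $u$ increases to its limit in Claim 5, this tends to $n\{R(p)\}^+$. For $\sigma=0$, omit $U$. Theorem 2 is proved. ∎

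## IV. Numerical Results

We compare $C_{AF}(\sigma)$ with two benchmarks. The first is $\{C_{AF}(0)-\sigma\}^+$, which charges each stored bit as a leaked bit.

The second is an upper bound for DF. Suppose $X^n$ comes from a public list of at most $\mu^n$ words which the relay decodes, while $F$ may still hide the assignment of messages to words. The relay can store $n\sigma$ nats of the decoded index. Then

$$H(M|J,F)\le H(X^n|J)+H(M|X^n,F)\le n\{\log\mu-\sigma\}^++o(n).$$

The table evaluates the formulas for $\gamma=10$, $\alpha=100$, $\beta=1$ and $P_r=10$. Rates and memory are in bits per source symbol.

| Memory $\sigma$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Optimal power $\hat p$ | 0.33 | 0.36 | 0.41 | 0.52 | 0.76 | 1.36 |
| $C_{AF}(\sigma)$ | 2.72 | 1.88 | 1.16 | 0.62 | 0.26 | 0.08 |
| $\{C_{AF}(0)-\sigma\}^+$ | 2.72 | 1.72 | 0.72 | 0 | 0 | 0 |
| Upper bound for DF | 3.46 | 2.46 | 1.46 | 0.46 | 0 | 0 |

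Condition (6) holds in the columns with $\sigma\le3$, so a public code suffices there against one-pass recorders. In the columns with $\sigma\ge3$, AF exceeds the DF bound, which reverses the ordering found in [4]. A decoding relay stores clean bits, whereas an AF relay spends part of its memory on its own noise.

## V. Conclusion

We determined the secrecy capacity of every finite-alphabet memoryless channel against a relay that records at a bounded rate before learning the codebook. In general it exceeds the bottleneck formula. For Gaussian AF relaying the capacity has a closed form, and under (6) a public code attains it against one-pass recorders.

We have not determined the public-code capacity when (6) fails or for general channels, nor the least entropy of $F$ needed for (3). Relays that deviate from the forwarding rule are outside the model.

## Appendix I: Proof of Claim 1

Write $A=(V,Z)$ and $S=(T,Z)$, so that $S$ is a function of $A$. Discard letters of probability zero.

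*A supporting hyperplane.* For a law $\tilde p$ on $\mathcal Y$, let $D_Y$, $D_A$ and $D_S$ be the divergences of the marginals of $\tilde p(y)P(a|y)$ from $P_Y$, $P_A$ and $P_S$. Put

$$d(\tilde p)=D_A-(1-\lambda)D_S-\lambda D_Y.$$

Since $U-Y-A$ is a Markov chain, $I(A;U|S)-\lambda I(Y;U|S)=E\,d(P_{Y|U})$. Thus $\psi$ is the value at $P_Y$ of the upper concave envelope of the continuous function $d$. By Carathéodory's theorem it is attained with $|\mathcal Y|+1$ outputs. A supporting hyperplane at $P_Y$ gives a function $w$ with $E\,w(Y)=0$ and

$$d(\tilde p)\le\psi+E_{\tilde p}\,w\quad\text{for all }\tilde p.$$

*A one-letter inequality.* For small $\theta>0$ let $q=1/(1-\theta)$ and $r=1/(1-\lambda\theta)$. For $f\ge0$ define

$$\bar f=E[f(Y)|A],\qquad\|f\|_*^r=E\Big[\big(E[\bar f^{\,q}|S]\big)^{r/q}\Big].$$

Take $f=\tilde p/P_Y$ and factor $\bar f=f_0(S)f_1(A)$ with $E[f_1|S]=1$. The functions $f,f_0,f_1$ are bounded uniformly in $\tilde p$. On bounded intervals, $t^{1+\epsilon}=t+\epsilon t\log t+O(\epsilon^2)$. Hence, uniformly in $\tilde p$,

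$$\begin{aligned}\log\|f\|_*&=\theta(D_A-D_S+\lambda D_S)+O(\theta^2),\\ \log\|fe^{\theta w}\|_r&=\theta(\lambda D_Y+E_{\tilde p}w)+O(\theta^2).\end{aligned}$$

Fix $\theta$ small enough. By homogeneity, all $f\ge0$ then satisfy

$$\|f\|_*\le e^{\theta(\psi+\delta/4)}\|fe^{\theta w}\|_r.\tag{7}$$

*Tensorization.* Define $\|\cdot\|_*$ in the same way on $n$ letters. Split the coordinates into the first and the rest, marking the rest with primes. Put

$$\chi(y_1,s')=\Big(E\big[\,(E[f(y_1,Y')|A'])^q\,\big|\,S'=s'\big]\Big)^{1/q}.$$

Minkowski's inequality gives $\|f\|_*^r\le E_{S'}\|\chi(\cdot,S')\|_*^r$. Apply (7) for each value of $S'$, and note that $E\,\chi(y_1,S')^r=\|f(y_1,\cdot)\|_*^r$. Induction gives

$$\|f\|_*\le e^{n\theta(\psi+\delta/4)}\big\|fe^{\theta\sum_iw(y_i)}\big\|_r.\tag{8}$$

*The tail bound.* The event $\mathcal A=\{\sum_iw(Y_i)\le n\delta/4\}$ holds w.h.p. Let $f_j=\mathbf 1\{\varphi=j\}\mathbf 1_{\mathcal A}$ and $b_j=(E[\bar f_j^{\,q}|S^n])^{1/q}$. For any $\epsilon>0$, w.h.p.

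$$P(J|A^n)\le e^{n\epsilon}\bar f_J.\tag{9}$$

Indeed, the probability that $\mathcal A$ holds and (9) fails is

$$E\sum_j\bar f_j\,\mathbf 1\{\bar f_j<e^{-n\epsilon}P(j|A^n)\}\le e^{-n\epsilon}.$$

The definition of $b_j$ and inequality (8) give, respectively,

$$E\Big[\mathbf 1_{\mathcal A}\frac{\bar f_J^{\,q-1}P(J|S^n)}{b_J^q}\Big]\le1,\qquad E\Big[\frac{b_J^r}{P(J|S^n)}\Big]\le\sum_j\|f_j\|_*^r\le e^{nr\theta(\psi+\delta/2)}.$$

Apply Markov's inequality to each, with slack $e^{n\epsilon}$, and eliminate $b_J$. Then w.h.p.

$$\bar f_J^{\,q-1}\le e^{n\epsilon(1+q/r)}\,e^{nq\theta(\psi+\delta/2)}\,P(J|S^n)^{q/r-1}.$$

We have $q\theta=q-1$ and $q/r-1=(1-\lambda)(q-1)$. Raise both sides to the power $1/(q-1)$, use (9), and choose $\epsilon$ small. This proves the claim. ∎

## Appendix II: Proof of Claim 2

The function $G_\lambda$ is a linear combination, with bounded coefficients, of $H(U|Y)$ and of conditional entropies of $B$, $Z$ and $(U,Z)$ given $Q$, $T$ or $V$. Entropy is uniformly continuous on a finite simplex. So for test channels with $|\mathcal Y|+1$ outputs, $G_\lambda$ is continuous in $(\Gamma,W)$, uniformly in $(P,\lambda)$.

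We may therefore choose finitely many test channels with positive entries, including the trivial channel $\Gamma_1$, such that

$$\min_kG_\lambda(P,\Gamma_k)\le g(\lambda)+\varepsilon\quad\text{for all }P,\lambda.$$

Fix $\lambda$. The set of vectors $(G_\lambda(P,\Gamma_k))_{k\le m}$ is convex, because two laws can be mixed by a coin that is appended to $Q$, $T$ and $V$. This set misses the open orthant in which all coordinates exceed $g(\lambda)+\varepsilon$. A separating hyperplane gives a probability vector $\pi(\lambda)$ with

$$G_\lambda(P,\Gamma^{\pi(\lambda)})=\sum_k\pi_k(\lambda)G_\lambda(P,\Gamma_k)\le g(\lambda)+\varepsilon\quad\text{for all }P.$$

Since $G_1(P,\Gamma)=G_1(P,\Gamma_1)+I(Y;U|V,Z)$, we have $g(1)=\sup_PG_1(P,\Gamma_1)$. So we may take $\pi(1)$ concentrated on $\Gamma_1$.

Choose a fine grid from $\lambda=0$ to $\lambda=1$. For adjacent grid points $\lambda<\lambda'$, the Lipschitz property shows that both $\pi(\lambda)$ and $\pi(\lambda')$ satisfy $\sup_PG_\lambda(P,\Gamma^\pi)\le g(\lambda)+2\varepsilon$. So does every convex combination of them. Traversing each such segment in steps of length at most $\varepsilon'$ gives the required sequence. ∎

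## Appendix III: Proof of Claim 3

It suffices to prove the bound for each value of $F$, so we omit $F$. Put $\bar Z_i=(U_i,Z_i)$ and

$$Q_i=(B^{i-1},Z_{i+1}^n),\qquad T_i=(B^{i-1},\bar Z_{i+1}^n),\qquad V_i=(M,T_i).$$

By memorylessness, $V_i-X_i-(Y_i,B_i,Z_i,U_i)$ is a Markov chain. So the law $P_i$ of $(Q_i,T_i,V_i,X_i)$ is admissible. The telescoping identity of [2] gives

$$\begin{aligned}H(B^n)-H(Z^n)&=\textstyle\sum_i[H(B_i|Q_i)-H(Z_i|Q_i)],\\ H(B^n)-H(\bar Z^n)&=\textstyle\sum_i[H(B_i|T_i)-H(\bar Z_i|T_i)],\\ H(B^n|M)-H(\bar Z^n|M)&=\textstyle\sum_i[H(B_i|V_i)-H(\bar Z_i|V_i)].\end{aligned}$$

Subtracting the third line from the second gives

$$I(M;B^n)-I(M;\bar Z^n)=\sum_i[I(V_i;B_i|T_i)-I(V_i;\bar Z_i|T_i)].$$

Subtracting the second line from the first, and then subtracting $H(U^n|Y^n,Z^n)=\sum_iH(U_i|Y_i)$, gives

$$I(Y^n;U^n|Z^n)=\sum_i[I(T_i;B_i|Q_i)-I(T_i;Z_i|Q_i)+I(Y_i;U_i|T_i,Z_i)].$$

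The left side of the claim therefore equals $\sum_iG_\lambda(P_i,\Gamma)$. ∎

## Appendix IV: Proof of Claim 4

Condition on $Z^n$, subtract conditional means and rescale. We may then assume that $Y\sim\mathcal{CN}(0,\rho^2)$ and that $X$ equals $Y$ plus independent noise of variance $\tau=1-\rho^2$. The bounds below are uniform in the recorder, and hence in the value of $Z^n$.

Let $v=\rho^2e^{-\sigma}$ and $\lambda=v/(v+\tau)$. Mark with a star the law in which $Y$ has variance $v$ and the added noise is unchanged. Under that law the squared correlation is $\lambda$. Nelson's hypercontractive inequality [23] states that, in any dimension,

$$\|E^*[f(Y^n)|X^n]\|_{L^q(P^*)}\le\|f\|_{L^r(P^*)},\qquad q>1,\quad r=1+\lambda(q-1).$$

Let $\ell_Y$ and $\ell_X$ be the likelihood ratios of the true to the starred laws of $Y^n$ and $X^n$. The corresponding per-letter divergences are

$$D_Y=-\sigma+\frac{\rho^2-v}{v},\qquad D_X=\log(v+\tau)+\frac{\rho^2-v}{v+\tau}.$$

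Let $\mathcal A=\{\ell_Y\le e^{n(D_Y+\epsilon)}\}$, $f_j=\mathbf 1\{\varphi=j\}\mathbf 1_{\mathcal A}$ and $\bar f_j=E[f_j|X^n]$. Since $E^*[f_j\ell_Y|X^n]=\ell_X\bar f_j$, Nelson's inequality gives

$$E\big[f_j(\ell_X\bar f_j)^{q-1}\big]\le\big(e^{n(r-1)(D_Y+\epsilon)}P(j)\big)^{q/r}.$$

Put $\lambda'=\lambda q/r\le1$. Divide by $P(j)^{(1-\lambda')(q-1)}$ and sum over $j$ to obtain

$$E\Big[\mathbf 1_{\mathcal A}\big(\ell_X\bar f_J/P(J)^{1-\lambda'}\big)^{q-1}\Big]\le e^{n\lambda'(q-1)(D_Y+\epsilon)}.$$

The events $\mathcal A$, $\{\ell_X\ge e^{n(D_X-\epsilon)}\}$ and $\{P(J)\ge e^{-n(\sigma+\epsilon)}\}$ hold w.h.p. So does $P(J|X^n)\le e^{n\epsilon}\bar f_J$, as in (9). Markov's inequality therefore gives, w.h.p.,

$$\frac1n\log\frac{P(J|X^n)}{P(J)}\le\lambda'(D_Y+\sigma)-D_X+5\epsilon .$$

As $q\downarrow1$ and $\epsilon\downarrow0$, the right side tends to $\lambda(D_Y+\sigma)-D_X=-\log(v+\tau)$. ∎

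## Appendix V: Proof of Claim 5

With probability tending to one, $\|Y^n\|^2\le n(\mu+o(1))$. On this event no sample lies in the exterior cell, and $\|Y^n-\hat Y^n\|^2\le2n^{-7}$. By Pinsker's inequality, generating $U^n$ or $Z^n$ from $\hat Y^n$ instead of $Y^n$ changes the joint law by $o(1)$. We analyze the case in which both are generated from $\hat Y^n$.

Let

$$k=\frac{\mu\sqrt{ub}}{1+\mu b},\qquad v=\frac{1+\mu(b+u)}{1+\mu b}.$$

For one sample, let $\omega$ be the density $\mathcal{CN}(\sqrt u\hat Y,1)$ and let $\omega'$ be the density $\mathcal{CN}(kZ,v)$. Given $\hat Y=y$, the variable $\log(\omega(U)/\omega'(U))$ has variance $O(1+|y|^2)$ and mean

$$\log v+a(|y|^2-\mu),\qquad a=(\sqrt u-k\sqrt b)^2/v.$$

This mean is nonnegative, being an average of divergences.

The recorder buffers blocks of $m=\lceil n^{2/3}\rceil$ rounded samples, the last block possibly shorter. The buffer takes $O(m\log n)=o(n)$ nats. Let $E_t$ be the energy of block $t$, and let $I_t$ be the sum of the above means over the block. At the end of each block the recorder applies Lemma 2, with fresh randomness and

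$$N_t=\big\lceil\exp\big(I_t+\epsilon(m+E_t)\big)\big\rceil.$$

It appends the resulting index to its record in self-delimiting form, and it stops if the memory is full.

By Lemma 2 and Chebyshev's inequality, each block of $U^n$ is recovered from its index and $Z^n$ except with probability $O(1/m)$. The total error probability is $O(n/m^2)\to0$.

On the energy event, the memory used is at most

$$n\big[\log v+\epsilon(1+\mu)+o(1)\big].$$

Since $\log v<\sigma$, this is below $n\sigma$ for small $\epsilon$ and large $n$. ∎
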